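# On Necessary and Sufficient Positivity for Q-decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal identification is usually studied under strict positivity, although observational tables often contain zeros. Hwang et al. (2024) gave a sufficient condition for recovering a c-factor from such a table. Their condition depends on a topological order, and they asked how to find a suitable order and whether the condition is necessary. We give a strictly weaker, order-free condition and prove a converse on every causal graph. If the condition fails, the c-factor is non-identifiable after an arbitrarily small amount of dropout, which preserves every existing zero. Our condition is therefore the weakest existential positivity condition. We then give an algorithm that subsumes their IDENTIFY+ over all orders, fixed values, and latent projections. It is complete on a class of supports that includes strict positivity, monotone eligibility rules, and all supports of unconfounded models. Neither completeness result can be made unconditional by an efficient test unless P = NP: the unrestricted problems are coNP-hard and ∀ℝ-hard on fixed graphs.

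## 1. Introduction

To infer the effect of an intervention from observations, one must express it through the observed distribution. For strictly positive distributions, complete algorithms decide whether a causal graph permits this (Tian & Pearl, 2003; Huang & Valtorta, 2006; Shpitser & Pearl, 2006). Their central step, Q-decomposition, divides one probability by another. When some configurations never occur, the division may be undefined even though the target is still determined.

The closest work is that of Hwang et al. (2024). Their main theorem relaxes the positivity needed for Q-decomposition, and their algorithm IDENTIFY+ turns it into a sufficient condition for a causal effect. They leave open the choice of topological order, the necessity of their theorem, and the construction of an algorithm that adapts to the data.

Elsewhere, Kivva et al. (2022) showed that positivity matters in completeness proofs. Chen & Darwiche (2024a; 2024b; 2025) made positivity and other constraints an input to identification. Their general methods are sound, and are complete in the classical positive case. Polynomial programming gives bounds for a particular distribution (Zhang et al., 2022; Duarte et al., 2024), but does not describe which zeros are harmless. This paper supplies converses for conditions on the individual cells of a table.

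### 1.1. Motivating examples

**A zero that no order reveals.** Consider $Z\to W\to Y_1$, $Z\to Y_2$, and $Y_1\leftrightarrow Y_2$. Let $Z,Y_2$ be independent fair bits and $Y_1=W=Z$. We want $Q[\{Y_1,Y_2\}]$ at $(z,w,y_1,y_2)=(1,0,1,1)$. In every topological order, the first prefix of probability zero ends at $W$, so the theorem of Hwang et al. does not apply. Yet the factor is zero, because $P(Y_1=1\mid W=0)=0$.

**An effect that no projection reveals.** Consider $W\to X\to Z\to Y$ and $W\to Y$, with $W$ a fair bit. Let $X=0$ if $W=0$, and let $X$ be uniform on $\{1,2\}$ otherwise. Let $Z$ be uniform on $\{1,2\}$ if $X=0$, and let $Z=X$ otherwise. Let $Y$ have a positive mechanism.

For $do(X=0)$, the formula of IDENTIFY+ on the full graph and the backdoor formula both fail, since $P(W=1,X=0)=0$. The front-door formula fails since $P(X=2,Z=1)=0$. However, every pair $(w,z)$ occurs, and
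$$P_{X=0}(y)=\sum_{w,z}P(w)\,P(z\mid X=0)\,P(y\mid w,z).$$
Here different terms draw on different observed treatments.

### 1.2. Contributions

(i) We strengthen the relaxed Q-decomposition theorem and prove a converse (Thm. 3.1). We also find a suitable order for the original theorem in polynomial time whenever one exists (Prop. 3.1).

(ii) We give a positivity-aware algorithm that succeeds whenever any variant of IDENTIFY+ does (Thm. 4.1). We prove it complete for grounded supports, on every graph (Thm. 4.2).

(iii) We show that necessity at every single distribution is false, and that removing the qualifications from our converses leads to intractable problems (Props. 5.1 and 5.2).

### 1.3. Organization

Sec. 2 fixes notation. Sec. 3 treats Q-decomposition, Sec. 4 treats causal effects, and Sec. 5 discusses the limits of both results. Omitted proofs are in Appendices A and B.

## 2. Preliminaries

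**Causal framework.** Let $\mathcal G$ be an acyclic graph with directed and bidirected edges on $\mathbf V=\{1,\dots,n\}$. Each variable has a finite domain with at least two values.

A *model* has independent finite latent variables $u$, whose values all have positive probability. Each variable $j$ has a kernel $\theta_j(a\mid p,u)$, the probability that it equals $a$ when its parents equal $p$. Two variables may read the same latent only if a bidirected edge joins them. This is a structural causal model with its private noise averaged out.

The observed distribution $P$ is always assumed to come from a model. A quantity is *identified at $P$* if all models generating $P$ agree on it.

For an assignment $s$ to $\mathbf V$, put $\theta_j(s,u)=\theta_j(s_j\mid s_{Pa(j)},u)$, and let $s[j\mapsto a]$ be $s$ with coordinate $j$ replaced by $a$. Write $Fa(B)=B\cup Pa(B)$. The ancestor set $An(B)$ includes $B$, and $B$ is *ancestral* if $An(B)=B$. Under a topological numbering, $B_{\le i}=B\cap\{1,\dots,i\}$.

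A set is *connected* if its own bidirected edges connect it. The *c-components* of $\mathcal G[B]$ are the maximal connected subsets of $B$. Two sets are *separated* if they are disjoint and no bidirected edge joins them.

**C-factors.** Let $Q[B](s)=\mathbb E_u\prod_{j\in B}\theta_j(s,u)$. The following facts (Tian & Pearl, 2003) follow from this definition without positivity.

- **(F1)** $Q[B](s)$ depends only on $s_{Fa(B)}$, and $Q[B]\le Q[A]$ if $A\subseteq B$.
- **(F2)** If $j\in B$ has no child in $B$, then $Q[B\setminus j](s)=\sum_aQ[B](s[j\mapsto a])$. Hence $Q[A](s)=P(s_A)$ for ancestral $A$.
- **(F3)** If $B,B'$ are separated, then $Q[B\cup B']=Q[B]\,Q[B']$.

A *cell* is a pair $(B,s)$ in which only $s_{Fa(B)}$ matters. Its value is $Q[B](s)$. It *extends* the cells $(A,s)$ with $A\subseteq B$. If $\mathbf Y^+$ is the set of ancestors of $\mathbf Y$ in $\mathcal G[\mathbf V\setminus\mathbf X]$, then
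$$P_{\mathbf x}(\mathbf y)=\sum_{\mathbf y^+\setminus\mathbf y}Q[\mathbf Y^+](\mathbf x,\mathbf y^+).\tag{1}$$

**Theorem 2.1** (Hwang et al., 2024, Thm. 5.1)**.** *Fix a topological numbering and an assignment $v$, and put $p_i=P(v_1,\dots,v_i)$. Let a c-component $D$ of $\mathcal G$ consist of the successive intervals $[l_1,r_1],\dots,[l_m,r_m]$. If $p_{l_m-1}>0$, then $Q[D](v)=\prod_dp_{r_d}/p_{l_d-1}$. If $p_{r_d}=0<p_{l_d-1}$ for some $d$, then $Q[D](v)=0$.* ■

They state this for any known factor $Q[H]$. Once the variables outside $H$ are fixed, $Q[H]$ is the observed distribution of a model on $\mathcal G[H]$. Thus taking $H=\mathbf V$ loses nothing.

## 3. Order-free Q-decomposition and Positivity

We replace prefixes of an order by heads and tails, as used in the factorization of mixed graphs (Evans & Richardson, 2014).

**Definition 3.1** (Certified zero)**.** A set $C$ is *closed* if it is a c-component of $\mathcal G[An(C)]$. Its *head* consists of its members with no child in $An(C)$. Its *tail* is the rest of $Fa(C)$. A cell $(C,s)$ is a *certified zero* if $C$ is closed and $P(s_{\mathrm{tail}(C)})>0=P(s_{Fa(C)})$. ■

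**Definition 3.2** (Dropout)**.** Let $0<\varepsilon<1$. Draw from $P$ and select each variable independently with probability $\varepsilon$. Replace the selected variables and all their descendants by a new value $\bot$. The resulting distribution is $P^\varepsilon$. ■

The distribution $P^\varepsilon$ comes from a model on $\mathcal G$ and is within $n\varepsilon$ of $P$ in total variation. On the original values,
$$P^\varepsilon(s_B)=(1-\varepsilon)^{|An(B)|}P(s_B),\tag{2}$$
so every marginal probability remains zero or remains positive.

**Theorem 3.1.** *Let $D$ be a c-component of $\mathcal G$ and let $v$ be an assignment.*

*(i) If $P(v_{Fa(D)})>0$, then under every topological numbering,*
$$Q[D](v)=\prod_{j\in D}P\big(v_j\mid v_{Fa(D_{\le j})\setminus j}\big).$$

*(ii) If $(C,v)$ is a certified zero for some $C\subseteq D$, then $Q[D](v)=0$.*

*(iii) For every $0<\varepsilon<1$, $Q[D](v)$ is identified at $P^\varepsilon$ if and only if $P$ satisfies the hypothesis of (i) or (ii).* ■

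Part (i) is a local form of Tian and Pearl's formula. The main assertion is (iii), which places no restriction on the graph or on the zeros of $P$.

An *existential positivity condition* is a Boolean combination of statements $P(s_B)>0$ and $P(s_B)=0$ in which each value is a coordinate of $v$ or is existentially quantified in front. Examples include the hypotheses of Thm. 3.1, and the hypothesis of Thm. 2.1 under the best order.

**Corollary 3.1** (Weakest condition)**.** *Suppose an existential positivity condition guarantees identification of $Q[D](v)$ on all finite domains. Then it implies the hypothesis of Thm. 3.1(i) or (ii).* ■

*Proof.* If the condition holds for $P$, then by (2) it holds for $P^\varepsilon$ with the same witnesses. Apply (iii). □

Thus Thm. 3.1 applies whenever Thm. 2.1 applies in some order. The first motivating example shows that the inclusion is strict. The question of finding such an order also has a short answer.

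**Proposition 3.1.** *Given the $m$ support points of $P$, one can find an order in which Thm. 2.1 applies, or determine that none exists, in time $m^2\,\mathrm{poly}(n)$.* ■

## 4. Algorithmic Positivity

Instead of choosing one formula, we accumulate all cells that a few identities can evaluate. The forward search resembles that of Tikka et al. (2021), but it acts on individual cells.

**Algorithm 1** SATURATE

1. Mark every cell $(\mathbf V,s)$ with the value $P(s)$, and mark the empty cell with $1$.
2. Apply the following rules until no new cell can be marked. Here $B$ and $B'$ are separated.
   - **Sum.** If $j\in B$ has no child in $B$ and every $(B,s[j\mapsto a])$ is marked, mark $(B\setminus j,s)$ with their sum.
   - **Product.** If $(B,s)$ and $(B',s)$ are marked, mark $(B\cup B',s)$ with their product.
   - **Ratio.** For $A\subseteq B$, mark $(B,s)$ with $Q[A]\,Q[B\cup B']/Q[A\cup B']$ if these three cells at $s$ are marked and the denominator is positive.
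   - **Zero.** Mark with $0$ every cell that extends a cell marked $0$.
   - **Cancel.** If $(B\cup B',s)$ is marked $0$ and some marked positive cell extends $(B',s)$, mark $(B,s)$ with $0$.
3. Return $P_{\mathbf x}(\mathbf y)$ if every term of (1) is marked.

**Theorem 4.1.** *Let $N$ be the number of assignments to $\mathbf V$.*

*(i) SATURATE computes correct values in $\mathrm{poly}(N)$ arithmetic operations. Its success depends only on the support of $P$.*

*(ii) Run IDENTIFY+ on any latent projection of $\mathcal G$ that retains $\mathbf X\cup\mathbf Y$, with any topological orders and fixed values. If $P$ satisfies the resulting positivity condition, then SATURATE on $\mathcal G$ returns $P_{\mathbf x}(\mathbf y)$.* ■

In particular, no search over projections is needed. In the second motivating example, Sum, Ratio, Product, and Zero evaluate every term, so the improvement is strict.

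### 4.1. Completeness

Conditions for causal effects also use universal quantifiers, as in $\forall z\,(P(z)=0\vee P(x,z)>0)$. We compare SATURATE with all such conditions at once.

**Definition 4.1** (Refinement)**.** A *refinement* of a support is its preimage under coordinatewise surjections from finite domains. A support *licenses* $P_{\mathbf x}(\mathbf Y)$ if, at every distribution whose support refines it, $P_{\tilde{\mathbf x}}(\mathbf Y)$ is identified for every preimage $\tilde{\mathbf x}$ of $\mathbf x$. ■

Refinement only splits values into copies. It preserves the truth of every sentence built from $P(s_B)>0$ by connectives and quantifiers over values, by induction on the sentence. Hence, if any such sentence holds at $P$ and guarantees identification on all finite domains, the support of $P$ licenses the effect.

**Definition 4.2** (Grounded support)**.** For a connected set $C$, let $T$ be the c-component of $\mathcal G[An(C)]$ containing $C$, and let $K=T\setminus Fa(C)$. A model is *grounded at $(C,v)$* if each $j\in K$ has a value $0_j$ such that the following hold for all $u$ and all $s$ agreeing with $v$ on $Fa(C)$.

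- **(G1)** $\theta_j(s[j\mapsto0_j],u)>0$.
- **(G2)** For $k\in An(C)\setminus j$, if $\theta_k(s[j\mapsto0_j],u)>0$, then $\theta_k(s,u)>0$.

A support is *grounded* for $P_{\mathbf x}(\mathbf Y)$ if some model with this support is grounded at $(C,v)$ for every c-component $C$ of $\mathcal G[\mathbf Y^+]$ and every $v$ agreeing with $\mathbf x$. ■

Informally, $0_j$ can always occur and leaves the other variables the fewest options. An example is a frailty level at which the fewest treatments are allowed.

**Theorem 4.2** (Completeness)**.** *A grounded support licenses $P_{\mathbf x}(\mathbf Y)$ if and only if SATURATE returns $P_{\mathbf x}(\mathbf y)$ for every $\mathbf y$. When SATURATE fails, identification fails at a distribution in which each value is split into four copies.* ■

**Corollary 4.1.** *The equivalence in Thm. 4.2 holds in each of the following cases.*

*(i) The support is arbitrary, and no bidirected edge joins $\mathbf Y^+$ to $An(\mathbf Y)\setminus\mathbf Y^+$.*

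*(ii) The graph is arbitrary, and the support is $\{s:s_j\in R_j(s_{Pa(j)})\text{ for all }j\}$ for nonempty menus $R_j$. Each variable $j$ incident to a bidirected edge has a value $0_j$ in all its menus, and changing $j$ from $0_j$ to another value removes nothing from a child's menu.* ■

*Proof.* In (i), $T=C$, so $K$ is empty. In (ii), take each kernel uniform on its menu. □

Case (i) covers all unconfounded graphs and allows arbitrary confounding within $\mathbf Y^+$. Case (ii) includes strict positivity, where every menu is the whole domain.

## 5. Discussion

### 5.1. Necessity at a Single Distribution

Thm. 3.1(iii) concerns $P^\varepsilon$. No efficient criterion can be exact at $P$ itself unless P = NP.

**Proposition 5.1.** *On the graph $Z_1\to Z_2$, $Z_1\to Y_1$, $Z_2\to Y_2$, $Y_1\leftrightarrow Y_2$, deciding from the table of $P$ whether $Q[\{Y_1,Y_2\}](v)$ is identified is coNP-hard. This factor can be identified even though Thm. 2.1 fails in every order.* ■

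The necessity question of Hwang et al. therefore has a negative answer at a single distribution, while Cor. 3.1 gives a form of necessity that does hold. Our reduction uses the known connection between Bell-type supports and constraint satisfaction (Gottlob, 2012; Abramsky et al., 2013).

### 5.2. Supports That Are Not Grounded

**Proposition 5.2.** *On a fixed eight-variable graph satisfying the backdoor criterion, deciding whether a support licenses $P_x(Y)$ is ∀ℝ-hard. This holds even if all zeros come from restrictions on treatment assignment.* ■

Here ∀ℝ is the class of problems reducible to the universal theory of the reals. It contains coNP, so no polynomial-time algorithm is complete on all supports unless P = NP. In the construction, the effect is a ratio of differences of probabilities. Identification fails when several denominators vanish together.

## 6. Conclusion

We determined the weakest existential positivity condition for Q-decomposition on every graph. We also gave an algorithm that removes the choices of order, value, and projection from IDENTIFY+ and is complete on grounded supports. On other supports it remains sound, and we do not claim completeness. Continuous variables and further tractable classes of supports remain open.

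## A. Perturbing C-factors

The following tool adapts the parity construction of Shpitser & Pearl (2006) and the zero-sum perturbations of Evans (2018) to an arbitrary model with zeros.

A *pattern* $\beta$ consists of a connected set $B_\beta$ and a function $\phi_{\beta j}(a\mid p,u)$ for each $j\in B_\beta$. This function has the same arguments as $\theta_j$, sums to zero over $a$, and vanishes wherever $\theta_j$ does.

**Lemma A.1.** *Given finitely many patterns and sufficiently small reals $t_\beta$, there is a model whose kernels have the same zeros as before and whose c-factors are*
$$Q_t[B](s)=\mathbb E_u\sum_{\mathcal F}\ \prod_{\beta\in\mathcal F}\Big(t_\beta\prod_{j\in B_\beta}\phi_{\beta j}(s,u)\Big)\prod_{j\in B\setminus\bigcup_{\beta\in\mathcal F}B_\beta}\theta_j(s,u).$$
*Here $\mathcal F$ ranges over the families of patterns whose sets are pairwise disjoint subsets of $B$, including the empty family.* ■

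*Proof.* For each $\beta$, choose a bidirected spanning tree of $B_\beta$ and put a new independent fair sign on each edge. Let $\chi_{\beta j}$ be the product of these signs at $j$. Choose numbers $c_{\beta j}$ of absolute value $|t_\beta|^{1/|B_\beta|}$ with product $t_\beta$. Replace $\theta_j$ by
$$\theta_j+\sum_{\beta:\,j\in B_\beta}c_{\beta j}\chi_{\beta j}\phi_{\beta j}.$$
For small $t$, this is a kernel with the same zeros.

The mean of $\prod_{j\in J}\chi_{\beta j}$ is $1$ if $J$ is empty or equals $B_\beta$. Otherwise a tree edge leaves $J$, and the mean is $0$. Expanding the product of the new kernels and averaging over the signs gives the formula. □

## B. Omitted Proofs

### B.1. Proof of Theorem 3.1

**(i)** Fix $j\in D$, and put $A=\mathbf V_{\le j}$ and $B=D_{\le j}$. Sum $P(s_A)=Q[B](s)\,Q[A\setminus B](s)$ over the variables in $A\setminus Fa(B)$. This gives $P(v_{Fa(B)})=Q[B](v)\,e$, where $e$ does not depend on $v_j$. By (F2), $P(v_{Fa(B)\setminus j})=Q[B\setminus j](v)\,e$. Both probabilities are positive. Divide and multiply over $j\in D$; the product telescopes.

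**(ii)** For closed $C$, the same summation with $A=An(C)$ gives
$$P(s_{Fa(C)})=Q[C](s)\,e(s_{\mathrm{tail}(C)}),$$
since head variables have no children in $A$. A positive tail probability forces $e>0$. Hence a certified zero has value $0$, and (F1) gives $Q[D](v)=0$.

**(iii)** By (2), the hypotheses of (i) and (ii) pass to $P^\varepsilon$, which proves sufficiency. Suppose both fail.

Take a model for $P$. Let each variable output $\bot$ if a parent is $\bot$, and otherwise use the kernel $(1-\varepsilon)\theta_j+\varepsilon\delta_\bot$. This model $\mathcal M$ generates $P^\varepsilon$. From now on, $\theta$ and $Q$ refer to $\mathcal M$, and all cells have $\bot$-free values. We use $\bot$ much as rejected outcomes are used in the detection loophole (Pearle, 1970).

*Step 1: every null ancestral event contains a certified zero.* Suppose $P(s_A)=0$ with $A$ ancestral. Shrink $A$ to a minimal such set. By (F3), some c-component $C$ of $\mathcal G[A]$ has $Q[C](s)=0$. By (F1), $P(s_{An(C)})=0$, so minimality gives $A=An(C)$. Thus $C$ is closed.

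Removing the head of $C$ from $A$ leaves a smaller ancestral set containing the tail, so the tail has positive probability. Finally, $P(s_{Fa(C)})=0$ by (F1). Hence $(C,s)$ is a certified zero.

*Step 2: a test for generating $P^\varepsilon$.* Call a model *absorbing* if a parent equal to $\bot$ always forces $\bot$. We claim that an absorbing model generates $P^\varepsilon$ provided that

- (a) it agrees with $\mathcal M$ on all connected cells $(C,s)$ with $P(s_{Fa(C)})>0$, and
- (b) it vanishes on all certified zeros.

Indeed, let $A$ be ancestral and $s$ be $\bot$-free. If $P(s_A)>0$, the two models agree on $s_A$ by (a) and (F3). Otherwise they agree by Step 1, (b), and (F1). Absorption then gives every $\bot$-free marginal, by summing over the $\bot$-free values of ancestors. Inclusion–exclusion gives all remaining probabilities.

*Step 3: positive cells can be varied independently.* For each positive connected cell $\beta=(C,s)$ with $C\subseteq D$, take the pattern
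$$\phi_{\beta j}(a\mid p,u)=1\{p=s_{Pa(j)}\}\,\theta_j(s_j\mid p,u)\,\big(1\{a=s_j\}-1\{a=\bot\}\big).$$
Lem. A.1 gives
$$Q_t[C](s)=Q[C](s)\,(1+t_{(C,s)}+r_{(C,s)}),$$
where $r_{(C,s)}$ is a polynomial without constant term in the coefficients of smaller cells.

Solving in order of increasing $|C|$, we can give all these cells any prescribed values close enough to their original ones. The model remains absorbing. Zero cells remain zero, and cells outside $D$ are unchanged.

*Step 4: the case $Q[D](v)>0$.* Use Step 3 to change $(D,v)$ while keeping every other connected cell fixed. Since $P(v_{Fa(D)})=0$, both (a) and (b) hold. Thus $Q[D](v)$ is not identified.

*Step 5: the case $Q[D](v)=0$.* Start from a model $Q_t$ of Step 3. Add independent switches, each on with probability $\eta$. There is one for each variable of $D$ and one for each bidirected edge inside $D$. A variable $j\in D$ reads its own switch and those on its incident edges, and behaves as follows.

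- If all these switches are off, it uses its previous kernel.
- If all are on and its parents equal $v_{Pa(j)}$, it outputs $v_j$.
- Otherwise, it outputs $\bot$.

This model is absorbing. A connected set $C\subseteq D$ avoids $\bot$ only if the $k(C)\ge1$ switches that it reads are all off or all on. Its new factor is therefore
$$Q'[C](s)=(1-\eta)^{k(C)}Q_t[C](s)+\eta^{k(C)}\,1\{s_{Fa(C)}=v_{Fa(C)}\}.$$

For small $\eta>0$, Step 3 lets us choose $t$ so that $Q'=Q$ on every positive connected cell. This gives (a). The only connected zero cells that become positive have the form $(C,v)$ with $C\subseteq D$. None is a certified zero, by assumption, so (b) holds. The new model generates $P^\varepsilon$ and has $Q'[D](v)=\eta^{k(D)}>0$. □

### B.2. Proof of Proposition 3.1

Thm. 2.1 applies exactly when the prefix through the last member of $D$ is positive, or the first null prefix ends in $D$. The first alternative is attainable exactly when $P(v_{An(D)})>0$; in that case, list $An(D)$ first.

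The second is attainable exactly when there are an ancestral set $A$ and $j\in D\setminus A$ with
$$Pa(j)\subseteq A,\qquad P(v_A)>0=P(v_{A\cup j}).$$
In that case, list $A$ and then $j$.

For a support point $s$, let $A(s)$ be the largest ancestral set on which $s$ agrees with $v$. If $(A,j)$ works, choose a support point $s$ agreeing with $v$ on $A$. Then $A\subseteq A(s)$ and $j\notin A(s)$, so $(A(s),j)$ works too. There are at most $mn$ such pairs, and each is tested by one scan of the support. □

### B.3. Proof of Theorem 4.1

**(i)** The rules are correct by (F1)–(F3). Since $2^n\le N$, there are at most $N^2$ cells and polynomially many rule instances. Whether a rule applies, and whether its result is zero, depend only on which premises are marked and which are zero.

**(ii)** IDENTIFY+ builds its formula from marginalizations, products, and the quotients of Thm. 2.1. Its condition says that the formula can be evaluated under the following conventions (Hwang et al., 2024, Prop. 6.1). A sum needs all its terms. A fraction needs its numerator and a positive denominator. A product needs all its factors, or one zero factor.

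First suppose no projection is taken. We show by induction that every c-factor evaluated in this way is marked. Marginalizations use Sum, and products use Product or Zero.

Suppose $D$ is extracted from $Q[H]$ under some order. Let $B_d$ and $R_d$ be the members of $D$ and of $H\setminus D$ up to the end of the $d$-th block of $D$, with $B_0=\emptyset$. The $d$-th fraction is
$$Q[B_d\cup R_d]\,/\,Q[B_{d-1}\cup R_d].$$
If all fractions can be evaluated, Ratio marks $B_1,B_2,\dots,D$ in turn. If the $d$-th is zero, Cancel marks $B_d$, and Zero marks $D$.

Now let $\mathcal G'$ be obtained by projecting out a set $L$. For $B\subseteq\mathbf V\setminus L$, let $\hat B$ consist of $B$ and the members of $L$ that reach $B$ by a directed path within $L$. The cell $(B,s)$ of the projected model is the sum of its *parts* $(\hat B,s,\ell)$, where $\ell$ ranges over the values of $\hat B\setminus B$. By the definition of latent projection, sets separated in $\mathcal G'$ have hats that are separated in $\mathcal G$.

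We claim that if a cell is marked on $\mathcal G'$, all its parts are marked on $\mathcal G$. The parts of the initial cells are ancestral, so Sum marks them. We check each rule.

- *Sum.* The set $\widehat{B\setminus j}$ is ancestral in $\mathcal G[\hat B]$, so repeated Sum applies.
- *Product.* Each part is a product of marked parts.
- *Zero.* All parts of a zero cell are zero, and each part of an extension extends one of them.
- *Ratio.* The positive denominator provides a positive part $\ell'$ of $(B',s)$. Fix a part $\ell$ of $(B,s)$. If $Q[\hat A](s,\ell)=0$, use Zero. Otherwise $Q[\hat A\cup\hat B'](s,\ell,\ell')>0$, and Ratio applies.
- *Cancel.* Some marked positive part extends a part $\ell'$ of $(B',s)$. For each $\ell$, apply Cancel to the zero part $(\hat B\cup\hat B',s,\ell,\ell')$.

This proves the claim. The parts of the terms of (1) on $\mathcal G'$ are exactly its terms on $\mathcal G$. □

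### B.4. Proof of Theorem 4.2

**Sufficiency.** Consider a distribution with a refined support. By induction over the run on $P$, every cell lying over a marked cell is marked, and is zero exactly when that cell is zero. For Sum, the refined values cover all original values. For Cancel, lift the positive cell consistently with the chosen lift of $(B',s)$. The other rules lift directly. Thus success carries over to every refinement, and Thm. 4.1(i) gives identification.

**Necessity.** By Thm. 4.1(i), we may assume that $P$ is generated by the grounded model. Fix a topological numbering.

A *witness* for $(C,v)$ is a pair $(s,u)$ with the following properties. First, $s$ agrees with $v$ on $Fa(C)$. Second, $\theta_k(s,u)>0$ for all $k\in An(C)$. Third, $An(C)$ can be reduced to $C$ by steps of two kinds:

- pass to the c-component containing $C$;
- delete some $j\in K$ that has $s_j=0_j$ and has no child in the current set.

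*Step 1: a witness marks $(C_{\le i},v[i\mapsto a])$ for every $i\in C$ and every $a$.* Let $B_0=An(C),\dots,B_m=C$ be the reduction, and let $E$ be the set of deleted variables. Call $(i,s')$ *admissible* if $s'$ agrees with $s$ outside $E\cup C_{\ge i}$. In that case $(i-1,s')$ is admissible too.

Let $k\le i$ lie in $An(C)\setminus(E\cup C)$. Its kernel does not involve $C_{\ge i}$, so repeated use of (G2) gives
$$\theta_k(s',u)>0.\tag{3}$$

We show by induction on $l$ that $((B_l)_{\le i},s')$ is marked for all admissible pairs. For $l=0$, the set is ancestral. A deletion step follows from Sum, because admissibility allows every value of a deleted variable.

For a component step, write $B_l=B_{l+1}\cup R$ with $R$ separated from $B_{l+1}$, and induct on $i$. Only $i\in B_{l+1}$ needs an argument. Put $A=(B_{l+1})_{<i}$. If $Q[A](s')=0$, use Zero. Otherwise (3) and (F3) give $Q[A\cup R_{\le i}](s')>0$. Ratio then applies with $B=A\cup i$ and $B'=R_{\le i}$. Taking $l=m$ proves the step.

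*Step 2: witnesses imply success.* Suppose every component of every positive cell $(\mathbf Y^+,v)$ with $v_{\mathbf X}=\mathbf x$ has a witness. Step 1 and Product mark these positive cells.

For a zero cell $(\mathbf Y^+,v)$, take the first $i$ with $Q[\mathbf Y^+_{\le i}](v)=0$. Let $C$ be the c-component of $\mathcal G[\mathbf Y^+]$ containing $i$. By (F2), there is a positive cell $(\mathbf Y^+,v')$ agreeing with $v$ on $\mathbf X\cup\mathbf Y^+_{<i}$. A witness for $(C,v')$ marks $(C_{\le i},v)$. Its value is zero by (F1), (F3), and the choice of $i$. Zero now marks $(\mathbf Y^+,v)$.

Hence, if SATURATE fails, some positive cell $(\mathbf Y^+,v)$ has a component $(C,v)$ without a witness. Fix them.

*Step 3: patterns on a doubled model.* Attach to each variable an independent fair sign that its children ignore. Write $a^+,a^-$ for the two copies of $a$. From now on, $\theta$ and $Q$ refer to this doubled model. For $j\in C$, put
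$$\phi_j(a\mid p,u)=1\{p=v^+_{Pa(j)}\}\,\theta_j(v_j^+\mid p,u)\,\big(1\{a=v_j^+\}-1\{a=v_j^-\}\big),$$
and let $\Phi=\prod_{j\in C}\phi_j$. Let $\Sigma$ be the set of assignments that equal $v^+$ on $Pa(C)$ and equal $v$ up to signs on $C$. If $\Phi(s,u)\neq0$, then $s\in\Sigma$ and $\theta_j(s,u)>0$ for all $j\in C$.

Call $(J,s,u)$ *basic* if

- $s\in\Sigma$, $\emptyset\ne J\subseteq T\setminus C$, and $C\cup J$ is connected;
- $\theta_j(s,u)>0$ for all $j\in J$;
- every $j\in J$ with no child in $C\cup J$ has $s_j\neq0_j^+$.

The variables in the last condition lie in $K$, so $0_j$ is defined. We identify triples with the same $J$ that agree on $Fa(J)$ and on the latents read by $J$.

Each basic triple defines a pattern on $C\cup J$. It uses $\phi_j$ on $C$. For $j\in J$, its function is $1\{a=s_j\}-1\{a=s_j^*\}$ when the parents and latents of $j$ agree with $(s,u)$, and is zero otherwise. Here $s_j^*=0_j^+$ if $j$ has no child in $C\cup J$; otherwise $s_j^*$ is $s_j$ with the opposite sign. This is a valid pattern by (G1) and the symmetry of the signs. Add one more pattern on $C$ alone, using the $\phi_j$, with coefficient $t_0$.

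All patterns contain $C$, so no two are disjoint. By Lem. A.1, factors of sets not containing $C$ are unchanged. For $J\subseteq\mathbf V\setminus C$,
$$Q_t[C\cup J](s)-Q[C\cup J](s)=\mathbb E_u\big[\Phi(s,u)\,g(J,s,u)\big],$$
where, writing $J_\beta=B_\beta\setminus C$,
$$g(J,s,u)=\sum_{\beta:\,J_\beta\subseteq J}t_\beta\prod_{j\in J_\beta}\phi_{\beta j}(s,u)\prod_{j\in J\setminus J_\beta}\theta_j(s,u).$$
This formula gives three properties.

- **(g1)** If $g(J,s,u)\neq0$, then $\theta_j(s,u)>0$ for all $j\in J$.
- **(g2)** If $C\cup J'$ is the c-component of $\mathcal G[C\cup J]$ containing $C$, then $g(J,s,u)=g(J',s,u)\prod_{j\in J\setminus J'}\theta_j(s,u)$.
- **(g3)** If $j\in J$ has no child in $C\cup J$, then $g(J\setminus j,s,u)=\sum_ag(J,s[j\mapsto a],u)$.

At a basic triple $(J,s,u)$, the only pattern with $J_\beta=J$ that contributes to $g$ is its own. To see this, consider a contributing pattern. Its indicators fix the latents and every variable with a child in $J$. Membership in $\Sigma$ fixes the variables with a child in $C$. Each remaining $j\in J$ must equal either the pattern's value or $0_j^+$, and the latter is excluded.

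Thus $g(J,s,u)$ equals its own coefficient plus a linear combination of coefficients with smaller sets. Solve in order of increasing $|J|$ to make $g$ vanish at every basic triple. The solution is proportional to $t_0$, so Lem. A.1 applies for small $t_0\neq0$.

*Step 4: the observed distribution is unchanged.* Suppose it changes. Then $\Phi(s,u)\,g(\mathbf V\setminus C,s,u)\neq0$ for some $(s,u)$. Hence $s\in\Sigma$, and every kernel is positive at $(s,u)$. Since all patterns lie in $T$, also $g(T\setminus C,s,u)\neq0$.

Start with $J=T\setminus C$. We maintain three invariants: $s\in\Sigma$, $g(J,s,u)\neq0$, and all kernels in $An(C)$ are positive at $(s,u)$.

Suppose $J\neq\emptyset$. If $C\cup J$ is disconnected, pass to the component containing $C$, using (g2). Otherwise the triple is not basic, since $g\neq0$. So some $j\in J$ has no child in $C\cup J$ and has $s_j=0_j^+$. By (g3), one of two cases holds.

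- If $g(J\setminus j,s,u)\neq0$, delete $j$.
- Otherwise $g(J,s[j\mapsto a],u)\neq0$ for some $a\neq0_j^+$. Replace $s$ by $s[j\mapsto a]$. The kernel of $j$ remains positive by (g1), and the others remain positive by (G2).

Each step decreases $|J|+\#\{j\in J:s_j=0_j^+\}$. No step changes the value of a previously deleted variable. We therefore reach $J=\emptyset$. Forgetting the signs gives a witness for $(C,v)$, a contradiction.

The two doubled models thus have the same observed distribution. However, $Q_t[C](v^+)=(1+t_0)\,Q[C](v^+)$, so (F3) gives
$$Q_t[\mathbf Y^+](v^+)=(1+t_0)\,Q[\mathbf Y^+](v^+)\neq Q[\mathbf Y^+](v^+).$$

*Step 5: passing the difference to $\mathbf Y$.* For each $k\in\mathbf Y^+\setminus\mathbf Y$, choose a child $c(k)\in\mathbf Y^+$. In both models, attach a second sign $b_j$ to every variable. Outside $\mathbf Y^+$, it is fair. Inside $\mathbf Y^+$, set
$$b_j=\xi_j\prod_{k:\,c(k)=j}b_k.$$
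Given the doubled values, the $\xi_j$ are independent signs. The mean of $\xi_j$ is $\tfrac12$ if $j$ has value $v_j^+$, and is $0$ otherwise.

The observed distributions remain equal. Every sign pattern is possible, so their support is the fourfold refinement. Under an intervention setting $\mathbf X$ to a copy of $\mathbf x^+$,
$$\mathbb E\prod_{j\in\mathbf Y}b_j=\mathbb E\prod_{j\in\mathbf Y^+}\xi_j=2^{-|\mathbf Y^+|}\,Q[\mathbf Y^+](v^+),$$
with $Q_t$ in place of $Q$ in the second model. The interventional distributions of $\mathbf Y$ differ. □

### B.5. Proof of Proposition 5.1

Let $\Gamma$ be an undirected graph on $\{1,\dots,m\}$. Let $(Z_1,Z_2)$ be uniform on $\{0,\dots,m\}^2\setminus\{(0,0)\}$.

A *type* is a triple $(f_1,f_2,c)$. Here $f_1,f_2$ are bits, and $c$ gives each vertex one of three colors or one of two wildcards $*_1,*_2$. Adjacent vertices may not share a color, and $f_i=1$ forbids $*_i$. Under a type, $Y_i=f_i$ if $Z_i=0$, and $Y_i=c(Z_i)$ otherwise.

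A type is *easy* if $(f_1,f_2)\neq(1,1)$ and $c$ equals a single wildcard outside at most two vertices. There are $O(m^2)$ easy types. Let $P$ be generated by a uniformly random easy type. Take $v$ with $z_1=z_2=0$ and $y_1=y_2=1$. In this model the factor is zero.

Suppose some model for $P$ makes the factor positive. Fix a latent value that contributes to it. For each vertex $k$, choose a possible response of $Y_1$ to $Z_1=k$ and one of $Y_2$ to $Z_2=k$. Every pair of responses at an observed $(z_1,z_2)$ lies in the support of $P$. The pairs $(k,k)$ force the two responses to agree. The pairs $(0,k)$ and $(k,0)$ exclude both wildcards. Adjacent pairs then give a proper 3-coloring.

Conversely, let $c$ be a proper 3-coloring. Write $\mu(\tau)$ for the observed distribution under type $\tau$. No observation involves both bits, so
$$\mu(1,1,c)=\mu(1,0,c)+\mu(0,1,c)-\mu(0,0,c).$$
For each term on the right, choose a permitted wildcard. Let $c^I$ equal $c$ on $I$ and that wildcard elsewhere. Each entry of $\mu(f_1,f_2,c^I)$ is a multilinear polynomial of degree at most two in the indicator vector of $I$. Its value at the full set is therefore a fixed linear combination of its values at $|I|\le2$.

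Hence $\mu(1,1,c)=\sum_\tau\lambda_\tau\mu(\tau)$ over easy types, and total mass gives $\sum_\tau\lambda_\tau=1$. Give $(1,1,c)$ a small mass $\eta$ and subtract $\eta\lambda_\tau$ from each easy type. This preserves $P$ and changes the factor to $\eta$.

Thus the factor is identified exactly when $\Gamma$ is not 3-colorable. The hypotheses of Thm. 3.1(i) and (ii) fail here, because $P(Z_1=Z_2=0)=0$ and $P(Y_i=1\mid Z_i=0)>0$. Taking $\Gamma=K_4$ and applying Cor. 3.1 proves the last assertion. □

### B.6. Proof of Proposition 5.2

**An intermediate problem.** We are given sets $\Omega_{l1},\Omega_{l2}\subseteq\{1,\dots,m\}^2$, indexed by $l$. We ask whether there are strictly positive product distributions $\mu_1,\mu_2$ with
$$\mu_1(\Omega_{l1})=\mu_2(\Omega_{l2})\quad\text{for all }l.\tag{4}$$

This is ∃ℝ-hard. Start from real solvability of integer polynomial systems, which is ∃ℝ-complete (see Schaefer & Štefankovič, 2017). Write each unknown as a difference of two positive unknowns, move negative terms across, and name intermediate results. Homogenize using a positive unknown that stands for $1$. We obtain equations
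$$q_a=q_b,\qquad q_a+q_b=q_c\quad(a\neq b),\qquad q_aq_b=q_cq_d.$$
By homogeneity, we may require $\sum_aq_a=1$. Each equation has the form (4) when $\mu_1=\mu_2=q\otimes q$. Further equations of the form (4) force all four marginals to coincide.

**The support.** The bidirected edges join $W$ to each of $A_1,A_2,R,Y$. The directed edges are $Z\to A_1$, $Z\to A_2$, $L\to R$, $X\to Y$, and an edge into $X$ from each of $Z,L,W,A_1,A_2,R$. The parents of $X$ form a backdoor set.

The variables $W,R,X,Y$ are bits, $Z\in\{1,2\}$, and $a=(a_1,a_2)\in\{1,\dots,m\}^2$. The values of $L$ are pairs $(l,w')$ with $w'$ a bit. Put $I_{lz}(a)=1\{a\in\Omega_{lz}\}$. All assignments with $X=0$ are allowed. Those with $X=1$ are allowed exactly when $w=w'$ and $r\neq I_{lz}(a)$. The target is $P_{X=1}(Y)$.

**If (4) has no solution, the support licenses the target.** Let $D=\{W,A_1,A_2,R,Y\}$. By Thm. 3.1(i), $Q[D]$ is identified at every support point. Hence so is
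$$\Delta_{lzw}(y)=\sum_{a,r}\big(I_{lz}(a)-r\big)\,Q[D]\big(w,a,r,y\mid z,\,L=(l,w),\,X=1\big).$$
By (F2), the part multiplied by $r$ does not depend on $z$. Summing the other part over $r$ and $w$, and using (F3), gives
$$\sum_w\big(\Delta_{l1w}(y)-\Delta_{l2w}(y)\big)=\big(\mu_1(\Omega_{l1})-\mu_2(\Omega_{l2})\big)\,P_{X=1}(y).$$
Here $\mu_z=P(A_1,A_2\mid z)$ is a positive product distribution. Some coefficient on the right is nonzero, so the effect is identified. For a refinement, fix copies of the values of $Z,L,X$ and sum over the copies of $W,A_1,A_2,R$. The same calculation applies.

**If (4) has a solution, it does not.** Let $Z,L,W,R,Y$ be independent and uniform, and let $(A_1,A_2)$ have law $\mu_z$ given $Z=z$. Let $X$ be fair where $X=1$ is allowed, and $0$ elsewhere.

Put $\sigma(b)=2b-1$ and $F_l(a\mid z)=\mu_z(a)\,\sigma(I_{lz}(a))$. By (4), the total $\sum_aF_l(a\mid z)$ does not depend on $z$. After subtracting this total times $\mu_z$, the remainder has total zero for each $z$. It is therefore a linear combination of products $\psi_1(a_1\mid z)\psi_2(a_2\mid z)$ in which each factor is the existing kernel or has sum zero. At least one factor in each product has sum zero, and it absorbs any dependence of the coefficient on $z$.

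Apply Lem. A.1 with patterns on $\{Y\}$ and on the sets between $\{Y,W,R\}$ and $D$. All use $\phi_Y=1\{X=1\}\sigma(y)$. The larger ones also use $\phi_W=\sigma(w)$, $\phi_R=1\{L=(l,w')\}\sigma(r)$, and the zero-sum factors above. With suitable coefficients proportional to a small $t$, the factor $Q[D]$ at $L=(l,w')$ changes by
$$\frac t4\,\phi_Y\,\big[\mu_z(a)+\sigma(w)\sigma(w')\sigma(r)\,F_l(a\mid z)\big].$$
The bracket vanishes wherever $X=1$ is allowed, so the observed distribution is unchanged. But $P_{X=1}(Y=1)$ changes by $t$.

The support thus licenses the effect exactly when (4) has no solution, which proves ∀ℝ-hardness. □
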